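# Near-optimal behaviour from chaining with fixed parameters: bounds on long-run loss and learning time

Claude

*Autonomous unpublished manuscript*

**Keywords:** associative learning, conditioned reinforcement, optimal behaviour, QV-learning

## Abstract

The chaining model of Enquist, Lind and Ghirlanda explains how conditioned reinforcement may produce efficient sequences of behaviour. Its convergence proof holds behaviour fixed while values are learned. Here we analyse the model as it is simulated, with simultaneous updates, constant learning rates and a fixed softmax rule, in finite tasks with observable states and bounded values. We bound the expected value lost per attempt, relative to optimal behaviour. In tasks of bounded duration, the long-run loss can be made arbitrarily small for every ratio of the two learning rates and all initial values. A stronger bound holds when behaviour values are learned more than $m$ times faster than state values, $m$ being the size of the repertoire. It applies after any number of attempts and allows cycles, provided attempts have bounded expected duration or every intermediate step has a cost. With optimistic initial values and suitable parameters, it gives a polynomial learning time for every entry pattern. Lower bounds show that this time has the best possible dependence on accuracy and on the numbers of states and behaviours, up to a logarithm, among chaining learners with a common initial value.

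## 1. Introduction

An animal that learns a sequence of behaviours must act on its estimates while it is still forming them. Its choices decide what it experiences, so that an early error can remove the opportunity to correct it. Enquist *et al.* [1] proposed that associative learning with conditioned reinforcement, or chaining, can nevertheless approach optimal behaviour. The same equations are known as QV-learning [2] and A-learning [3].

The mathematical support for this proposal is incomplete. Enquist *et al.* proved that state values converge in expectation under a fixed strategy, and appealed to policy iteration for the improvement of behaviour. They left simultaneous updating open. Daley *et al.* [4] proved that the expected joint update is a contraction, again for a fixed strategy, and left open the case in which behaviour changes. The gap matters, because softmax choice can destabilize related algorithms [5], and optimistic policy iteration can fail [6].

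More is known about other learning rules. SARSA converges when exploration and learning rates decrease appropriately [7], and Q-learning has sublinear regret under suitable exploration schedules [8]. High initial values yield efficient exploration in deterministic tasks [9], near-optimal limits for Q-learning [10], and polynomial learning times for a model-based learner [11]. Exploration bonuses make Q-learning efficient in stochastic tasks [12]. These results rely on schedules, visit counts or updates towards the best available value. Chaining has none of these features.

Here we bound the reward that unmodified chaining collects. To our knowledge, these are the first general performance guarantees for the model with its parameters held fixed. Proofs are in appendix A.

## 2. Chaining with simultaneous updates

### 2.1. Tasks and learning rules

A task has $n$ non-terminal states, finitely many terminal states, and at most $m\ge2$ behaviours in each non-terminal state. Behaviour $B$ in state $S$ leads, with fixed probabilities, to a state $S'$ with primary value $u_{S'}\in[-1,1]$. An *attempt* starts in a non-terminal state and ends in a terminal one. Starting states may be selected by any rule, including one that depends on the past. No learning occurs between attempts.

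The animal chooses $B$ with probability
$$
\pi_B=\frac{e^{\beta v_{S\to B}}}{\sum_{B'}e^{\beta v_{S\to B'}}}. \tag{2.1}
$$
Writing $y=u_{S'}+w_{S'}$, it then makes both updates
$$
\Delta v_{S\to B}=\alpha_v(y-v_{S\to B}),\qquad \Delta w_S=\alpha_w(y-w_S). \tag{2.2}
$$
The parameters $\alpha_v,\alpha_w\in(0,1]$ and $\beta>0$ are constant. Terminal states have $w_S=0$.

With constant learning rates, the estimates generally keep fluctuating, so we measure success by the value collected. Fix a reference strategy that uses one behaviour $B^*$ in each state, for example an optimal strategy. We assume that, under this strategy, an attempt started in any state $S$

- yields a total value with mean $w_S^*\in[-1,1]$ and variance at most $\sigma^2$;
- lasts at most $l$ steps on average.

Let $S_k$ be the start of attempt $k$, and $G$ the total value that the animal collects in $K$ attempts. Its *loss* is
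$$
L(K)=\frac1K\,E\Big(\sum_{k=1}^K w^*_{S_k}-G\Big). \tag{2.3}
$$
The *long-run loss* is $L_\infty=\limsup_K L(K)$.

### 2.2. Tasks of bounded duration

Our first result allows any ratio of the learning rates, including equal rates.

**Theorem 1.** *Suppose that no attempt, from any state, can last more than $l$ steps, and that the reference strategy is optimal. If $\alpha=\max(\alpha_v,\alpha_w)\le3^{-l}$, then for all initial values*
$$
L_\infty\le 2\cdot3^l\,\frac{\log m}{\beta}+5\cdot9^l\beta\alpha. \tag{2.4}
$$

The first term is the cost of exploration. The second is the cost of avoiding a good behaviour after a run of bad luck, an effect studied for single choices by March [13] and Denrell [14]. Both vanish as $\alpha\to0$ with $\beta=\alpha^{-1/2}$.

### 2.3. Slow conditioned reinforcement

The value $w_S$ averages the outcomes of all behaviours tried in $S$. While poor behaviours are being tested, it can undervalue $S$ and discourage the behaviour that leads there. This effect can be controlled when $w_S$ changes slowly enough. Define
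$$
\rho=\frac{\alpha_w}{\alpha_v},\qquad \kappa=1-m\rho,
$$
and, when $\kappa>0$,
$$
\eta=\frac{\log(100\beta m^{1/\kappa})}{\beta},\qquad
\varepsilon_0=3l\eta+5\beta\alpha_v\sigma^2 .
$$

**Theorem 2.** *Suppose that the task satisfies one of the following conditions:*

*(a) attempts from any state last at most $l$ steps on average, however behaviours are chosen;*

*(b) every non-terminal state has negative primary value.*

*Suppose also that $\alpha_v>m\alpha_w$, $\beta\ge1$, $\beta\alpha_v\le1/8$ and $\varepsilon_0\le1$. Then, for all initial values, attempts have finite expected duration and $L(K)\le\varepsilon_0+O(1/K)$.*

*If all $v$ and all non-terminal $w$ start at $U$, and $d=\max(0,\max_Sw_S^*-U)$, then for every $K\ge1$*
$$
L(K)\le\varepsilon_0+\frac{2n}{\alpha_wK}\left(|U|+2+\frac{e^{\beta d}-1}{\beta}\right). \tag{2.5}
$$

The dependence on $l$ is now linear. Condition (b) admits tasks in which mistakes leave the animal where it was, or send it back to the start, and in which some strategies never finish. Neither $\varepsilon_0$ nor the parameters depend on $K$.

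## 3. Efficiency of learning

### 3.1. Polynomial learning times

Define the learning time as $K(\varepsilon)=\sup\{K:L(K)>\varepsilon\}$, with $\sup\emptyset=0$. The loss is therefore at most $\varepsilon$ at all later times. Optimistic initial values, a device taken from [9–11], remove the exponential term in (2.5).

**Corollary 3.** *Consider a task satisfying (a) or (b). Let $0<\varepsilon\le1$, $0<\rho<1/m$ and $\Lambda=\log(2400\,m^{1/\kappa}l/\varepsilon)$. Set*
$$
U=1,\qquad \beta=\frac{24l\Lambda}{\varepsilon},\qquad
\alpha_v=\frac{\varepsilon}{\beta(20\sigma^2+8\varepsilon)},\qquad \alpha_w=\rho\alpha_v .
$$
*Then $K(\varepsilon)\le12n/(\alpha_w\varepsilon)$. For $\rho=1/(2m)$, this gives*
$$
K(\varepsilon)=O\!\left(\frac{nml(\sigma^2+\varepsilon)}{\varepsilon^3}\log\frac{ml}{\varepsilon}\right). \tag{3.1}
$$

The basic task of [1] requires $l$ correct behaviours in succession. Assuming random choice until reinforcement, Enquist *et al.* estimated about $m^l$ attempts when the task is always entered from the start. For this task $n=l$ and $\sigma=0$. With values scaled as in §2.1, equation (3.1) gives $O(ml^2\varepsilon^{-2}\log(ml/\varepsilon))$ attempts. This requires neither a favourable entry pattern nor knowledge of which behaviours are correct.

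### 3.2. Limits to efficiency

In the next result, all losses are relative to an optimal strategy, and all tasks have $\sigma\le1$.

**Theorem 4.**

*(i) For $0<\varepsilon<1/20$, there is a one-step task with one non-terminal state on which $L_\infty\le\varepsilon$ implies*
$$
\beta\ge\frac{\max(1,\log m)}{4\varepsilon},\qquad \beta\alpha_v\le20\varepsilon. \tag{3.2}
$$

*(ii) There are absolute constants $c,\varepsilon_1>0$ with the following property. For $\varepsilon\le\varepsilon_1$, all $n,m$, all parameters and every common initial value $U$, some one-step task with at most $n$ non-terminal states has $K(\varepsilon)\ge c\,nm/\varepsilon^3$.*

*(iii) Fix $m$ and $\rho>1/m$, and let $U=1$. There are $c,\varepsilon_1>0$, depending only on $m$ and $\rho$, with the following property. For $\varepsilon\le\varepsilon_1$ and all parameters with $\alpha_w=\rho\alpha_v$, some task with at most two non-terminal states, lasting at most two steps, has $K(\varepsilon)\ge e^{c/\varepsilon}$.*

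If $s=(\log m)/\beta+\beta\alpha_v\le1$, part (i) gives a task with $L_\infty>s/25$. When also $\alpha_w\le\alpha_v$, theorem 1 is therefore sharp up to a factor depending only on $l$. Part (ii) shows that the powers of $n$, $m$ and $\varepsilon$ in (3.1) cannot be improved for $\sigma=1$. Part (iii) shows that corollary 3 cannot extend to any ratio above $1/m$.

## 4. Discussion

The analysis extends the convergence theorem of [1] in three respects.

- *Simultaneous learning.* Behaviour and conditioned values change together, with no pause for evaluation and no decreasing schedule.
- *Exploration.* We make no assumption about how often states are visited. The animal's own choices suffice, and their cost is included in the loss.
- *Speed.* In tasks of bounded duration, every ratio of learning rates permits near-optimal behaviour eventually. From the initial value $U=1$, the worst-case time is polynomial in $1/\varepsilon$ for suitably tuned learners with a fixed ratio below $1/m$, and at least exponential for a fixed ratio above it.

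Several questions remain. We have not shown that the exponential factors in (2.4), or the factor $l$ and the logarithm in (3.1), are necessary. Theorem 2 does not cover $\alpha_v\le m\alpha_w$. The bounds concern expected average performance, and their constants are too large to predict the learning times of particular species.

## Appendix A. Model analysis

### A.1. Two preliminary facts

Number the steps $t=0,1,\ldots$, and let $w_S(t)$ be the value before step $t$. Call a step a *loop* if $S'=S$. Put $\tilde u=(1-\alpha_w)u_{S'}$ on loops and $\tilde u=u_{S'}$ otherwise. The value $w_{S'}$ changes only on a loop, and then by $\alpha_wu_{S'}$. Hence
$$
\Delta w_S/\alpha_w=\tilde u+w_{S'}(t+1)-w_S(t).
$$
Summing over the first $T$ steps gives
$$
\tilde G_T+w_{\rm last}=\sum_{k\le K_T}w^{(k)}+\frac1{\alpha_w}\sum_S\big(w_S(T)-w_S(0)\big). \tag{A 1}
$$
Here $\tilde G_T$ is the sum of the $\tilde u$, $K_T$ counts the attempts begun, $w^{(k)}$ is $w_{S_k}$ at the start of attempt $k$, and $w_{\rm last}$ is the current conditioned value of the last state reached. Sums over $S$ run over non-terminal states.

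Next, in the current state let $M=\max_Bv_{S\to B}$ and $Z=\sum_Be^{\beta v_{S\to B}}$. Let $v$ be the value of the chosen behaviour before the update. Conditionally on the past, (2.1) gives
$$
Ee^{-\beta v}\le m/Z,\qquad Ee^{\beta(M-v)}\le me^{\beta M}/Z\le m. \tag{A 2}
$$

### A.2. Proof of theorem 1

The *level* of a state is the largest possible duration of an attempt started there. Levels decrease strictly at each step. For a non-negative quantity $R_t$, write
$$
\langle R\rangle_h=\limsup_{K\to\infty}\frac1K\,E\sum_tR_t,
$$
where the sum is over steps in the first $K$ attempts that are taken from states of level at most $h$.

**An averaging inequality.** Consider a finite family of variables. At some of the steps just described, one of them, $x$, is replaced by $(1-a)x+a(\zeta+r)$, with a fixed $a\le\alpha$. The variables are otherwise unchanged. Let $b>0$ and $s=ba/(1-a)$. Suppose that $Ee^{s\zeta}\le e^{s\mu+2s^2}$, conditionally on information that includes the past and determines which variable is updated.

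Hölder's inequality and the weighted arithmetic–geometric mean inequality bound the conditional mean of the new $e^{bx}$ by
$$
e^{b(1-a)x}(Ee^{s\zeta})^{1-a}(Ee^{br})^a
\le(1-a)e^{bx}+a\,e^{b\mu+4b^2\alpha}Ee^{br}.
$$
Sum over updates and divide by $K$. The initial terms vanish in the limit, and the final terms are non-negative. Counting only steps with an update, we obtain
$$
\langle e^{bx}\rangle_h\le e^{b\mu+4b^2\alpha}\langle e^{br}\rangle_h. \tag{A 3}
$$

**Propagation of errors.** At a given step, put
$$
z=w_S^*-w_S,\qquad z'=w_{S'}^*-w_{S'},\qquad q=E(u_{S'}+w^*_{S'}\mid S,B).
$$
Then $y=q+\xi-z'$, where $\xi=u_{S'}+w^*_{S'}-q$. Given $S$ and $B$, the variable $\xi$ is centred and lies in an interval of length 4. Hoeffding's lemma [15] gives $Ee^{s\xi}\le e^{2s^2}$ for all real $s$. By optimality, $q\le w_S^*$, with equality for $B^*$.

Define $A_h(b)=1+\langle e^{b|z|}\rangle_h$, so that $A_0=1$. A step from level at most $h$ either ends the attempt or is followed by a step from level at most $h-1$. Thus $\langle e^{b|z'|}\rangle_h\le A_{h-1}(b)$.

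Fix $\beta\le b\le3^{l-1}\beta$ and set $H=e^{36b^2\alpha}A_{h-1}(3b)$. Apply (A 3), with $\zeta=\pm\xi$ and $\mu=0$, to the three families $w_S-w^*_S$, $v_{S\to B}-q$ and $w_S^*-v_{S\to B^*}$. In each case $r\le|z'|$, so
$$
\langle e^{-bz}\rangle_h\le H,\qquad
\langle e^{3b(v-q)}\rangle_h\le H,\qquad
\langle \pi_{B^*}e^{3b(w^*_S-v_{S\to B^*})}\rangle_h\le H.
$$
Because $3b\ge\beta$, we have $\pi_{B^*}\ge e^{3b(v_{S\to B^*}-M)}/m$. The last inequality therefore implies $\langle e^{3b(w_S^*-M)}\rangle_h\le mH$.

Finally, $z$ is updated towards $\zeta+r$, where
$$
\zeta=M-v-\xi,\qquad r=(w_S^*-M)+(v-q)+z'.
$$
Here $s\le2b\alpha\le\beta$. Conditioning first on $B$, and then using (A 2) and Jensen's inequality, we can take $\mu=(\log m)/\beta$. By convexity, $e^{br}$ is at most the average of the exponentials of $3b$ times its three summands. Thus $\langle e^{br}\rangle_h\le mH$, and (A 3) bounds $\langle e^{bz}\rangle_h$. Together these estimates give
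$$
A_h(b)\le3m^{1+b/\beta}e^{40b^2\alpha}A_{h-1}(3b).
$$
Iterating from $h=l$ and $b=\beta$,
$$
\log A_l(\beta)\le\sum_{i=0}^{l-1}\big(4\cdot3^i\log m+40\cdot9^i\beta^2\alpha\big)
\le2\cdot3^l\log m+5\cdot9^l\beta^2\alpha .
$$

There are no loops, and $|w_S|$ never exceeds the level of $S$ plus the largest initial $|w|$. By (A 1), $L(K)$ differs by $O(1/K)$ from the mean of $z$ over the first steps of the attempts. Jensen's inequality gives $L_\infty\le\beta^{-1}\log A_l(\beta)$. ∎

### A.3. Proof of theorem 2 and corollary 3

Put $\lambda=\beta\alpha_v$ and $p=\alpha_w/\kappa$. The hypotheses give $\eta\le1/3$, $\beta\eta>5$ and $1/\kappa\le\beta\eta/\log2\le\beta/2$. Consequently
$$
\alpha_v\le1/120,\qquad \alpha_w\le\eta/80\le1/240,\qquad p\le1.
$$
We write $x_+=\max(x,0)$, and a hat denotes a value after the current update.

**Step 1: cautious reference values.** We lower $w^*$ enough to obtain a risk-sensitive Bellman inequality, in the sense of [16]. The construction follows the idea of Khas'minskii's lemma [17].

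Let $h_S$ and $\sigma_S^2$ be the expected duration and the variance of the total value under the reference strategy. Both are zero in terminal states. Define
$$
\gamma_S=4\lambda\eta h_S+8\lambda^2\sigma_S^2,\qquad
f_S=w^*_S-\frac{\log(1+\gamma_S)}{2\lambda},\qquad c_S=f_S+\eta.
$$
Then $\gamma_S\le1$, $f_S=0$ in terminal states, and
$$
0\le w_S^*-f_S\le2l\eta+4\lambda\sigma^2\le1. \tag{A 4}
$$
For any transition, $D=c_S-u_{S'}-f_{S'}$ satisfies $D\le13/3$, and hence $e^{\lambda D}\le2$. We claim that
$$
E(e^{\lambda D}\mid S,B^*)\le1. \tag{A 5}
$$

Under $B^*$, the variable $\xi=u_{S'}+w_{S'}^*-w_S^*$ is centred and $|2\lambda\xi|\le1$. Therefore $Ee^{-2\lambda\xi}\le1+4\lambda^2E\xi^2$. We also have $h_S=1+Eh_{S'}$ and $\sigma_S^2=E\xi^2+E\sigma_{S'}^2$. Thus $E\gamma_{S'}=\gamma_S-2r$, where $r=2\lambda\eta+4\lambda^2E\xi^2$. By the Cauchy–Schwarz inequality,
$$
(Ee^{\lambda D})^2\le e^{2\lambda\eta}\,Ee^{-2\lambda\xi}\;\frac{1+E\gamma_{S'}}{1+\gamma_S}\le e^r(1-r)\le1.
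$$
This proves (A 5). Jensen's inequality also gives $ED\le0$, so $c_S\le w_S^*$.

**Step 2: a lower bound on the conditioned value.** Define $\theta_S$ by
$$
w_S=\theta_S+\rho\sum_B(v_{S\to B}-\theta_S)_+ . \tag{A 6}
$$
The right side is continuous in $\theta_S$, with slope at least $\kappa$. The solution is therefore unique, and $\theta_S\le w_S$. Omitting the current state from the notation, put
$$
\theta^\circ=(1-\alpha_w)\theta+\alpha_wM-p(M-v).
$$
We claim that
$$
\hat\theta\ge\theta^\circ-p(v-y)_+\,\mathbf 1\{\hat v<\hat\theta\}. \tag{A 7}
$$

Let $I=\{B':\hat v_{B'}\ge\hat\theta\}$ and $k=1-\rho|I|\in[\kappa,1]$. Then $\hat w=k\hat\theta+\rho\sum_I\hat v_{B'}$. Define $\phi$ by $w=k\phi+\rho\sum_Iv_{B'}$. Equation (A 6) implies $\phi\ge\theta$, and clearly $w\le k\phi+(1-k)M$.

Subtracting the expressions for $\hat w$ and $w$ gives $k(\hat\theta-\phi)=\alpha_w(x-w)$, where $x=v$ if the chosen behaviour is in $I$, and $x=y$ otherwise. Hence
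$$
\hat\theta\ge(1-\alpha_w)\phi+\alpha_wM-\frac{\alpha_w}{k}(M-x).
$$
Since $M-y\le(M-v)+(v-y)_+$ and $\alpha_w/k\le p$, this proves (A 7).

**Step 3: a potential function.** Define
$$
W_S=e^{\beta(f_S-w_S)},\qquad \Theta_S=e^{\beta(c_S-\theta_S)},\qquad Y_S=e^{\beta(c_S-v_{S\to B^*})}.
$$
In terminal states $W_S=1$. With $C=e^{\beta\eta}/9$, we have $\Theta_S\ge9CW_S$ in non-terminal states. For the current step, write
$$
W'=W_{S'},\qquad V=e^{\beta(c_S-v)},\qquad X=e^{\beta c_S}/Z=\pi_{B^*}Y_S,
$$
all evaluated before the update. Expectations in this step are conditional on the past. Equation (A 2) gives $EV\le mX$, and (2.2) gives
$$
\hat V=e^{\lambda D}V^{1-\alpha_v}(W')^{\alpha_v}\le e^{\lambda D}\big((1-\alpha_v)V+\alpha_vW'\big). \tag{A 8}
$$
The variable $Y_S$ changes only when $B^*$ is chosen. Using (A 5), $e^{\lambda D}\le2$ and $\pi_{B^*}E(W'\mid B^*)\le EW'$, we obtain
$$
E\Delta Y_S\le\alpha_v(-X+2EW'). \tag{A 9}
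$$

Now put $\Theta^\circ=e^{\beta(c_S-\theta^\circ)}$ and $s=e^{\beta M}/Z\le1$. By (A 2) and Jensen's inequality,
$$
E\Theta^\circ\le\Theta_S^{1-\alpha_w}(X/s)^{\alpha_w}(ms)^{\alpha_w/\kappa}
\le(1-\alpha_w)\Theta_S+\alpha_wm^{1/\kappa}X.
$$
If $\hat\theta<\theta^\circ$, then (A 7) implies $\hat\Theta_S<\hat V$ and $\theta^\circ-\hat\theta\le p(v-y)_+$. Since $1-e^{-x}\le x$, in all cases
$$
\hat\Theta_S\le\Theta^\circ+p\,\hat V\beta(v-y)_+ .
$$
To bound the last term, note that $\beta(v-y)=\beta D+\log(W'/V)$, and that $x^{-(1-\alpha_v)}\log x\le1/(e(1-\alpha_v))$ for $x\ge1$. Equation (A 8) gives
$$
\hat V\beta(v-y)_+\le\frac{26}{3}\beta(V+\alpha_vW')+\frac{2W'}{e(1-\alpha_v)}\le9\beta V+2W'.
$$
The inequality $t2^{1-t}\le1.1$ implies $m/\kappa\le1.1\,m^{1/\kappa}$. Hence both $m^{1/\kappa}+9\beta m/\kappa$ and $2/\kappa$ are at most $C$, and
$$
E\Delta\Theta_S\le\alpha_wC(-9W_S+X+EW'). \tag{A 10}
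$$
Combining (A 9) and (A 10), we find that
$$
\Psi=\sum_S\left(\frac{\Theta_S}{3C\alpha_w}+\frac{Y_S}{3\alpha_v}\right)
\quad\text{satisfies}\quad E\Delta\Psi\le-3W_S+EW'. \tag{A 11}
$$
Moreover, $\Psi\ge3\alpha_w^{-1}\sum_SW_S$.

**Step 4: summation.** Let $\tau$ be the number of steps in $K$ attempts, and let $T=\min(\tau,N)$ for an integer $N\ge1$. All quantities up to time $T$ are bounded. Write $W_t$ and $W_t'$ for $W_S$ and $W'$ at step $t$.

We have $W_t'=1$ if the attempt ends, $W'_t=W_t$ on a loop, and $W_t'=W_{t+1}$ otherwise. Therefore
$$
\sum_{t<T}W_t'\le K_T+2\sum_{t<T}W_t+\sum_SW_S(T).
$$
Summing (A 11) now gives
$$
E\Big(\sum_{t<T}W_t+\frac1{\alpha_w}\sum_SW_S(T)\Big)\le\Psi(0)+EK_T.
$$
In the first sum, keep only the first step of each attempt. Using $\beta x\le e^{\beta x}-1$,
$$
E\Big(\sum_{k\le K_T}(f_{S_k}-w^{(k)})+\frac1{\alpha_w}\sum_S(f_S-w_S(T))\Big)\le\frac{\Psi(0)-n/\alpha_w}{\beta}.
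$$
Together with (A 1) and $f_S\ge-2$, this yields
$$
E(\tilde G_T+w_{\rm last})\ge E\sum_{k\le K_T}f_{S_k}-J, \tag{A 12}
$$
where
$$
J=\frac1{\alpha_w}\sum_S(|w_S(0)|+2)+\frac{(\Psi(0)-n/\alpha_w)_+}{\beta}.
$$

Under (a), $E\tau\le lK$. Under (b), conditioned values never exceed $\max(1,\max_Sw_S(0))$, and all but at most $K$ steps contribute at most a fixed negative amount to $\tilde G_T$. Thus (A 12) bounds $ET$ uniformly in $N$, and again $E\tau<\infty$.

The largest $|w_S|$ grows by at most 1 per step, and $w_{\rm last}=0$ when $T=\tau$. Dominated convergence and (A 4) give
$$
E\tilde G_\tau\ge E\sum_{k\le K}w^*_{S_k}-K(2l\eta+4\lambda\sigma^2)-J.
$$
Under (a), $E|\tilde G_\tau-G|\le\alpha_wlK$, so $L(K)\le\varepsilon_0+J/K$. Under (b), the steps that are not loops have total value at most $K$. Hence $\tilde G_\tau\le(1-\alpha_w)G+\alpha_wK$, and
$$
(1-\alpha_w)L(K)\le2l\eta+4\lambda\sigma^2+2\alpha_w+J/K.
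$$
In both cases $L(K)\le\varepsilon_0+2J/K$.

If all values start at $U$, then $\theta_S(0)=U$. Since $c_S\le w_S^*$, we have $\Psi(0)\le ne^{\beta d}/\alpha_w$. This proves (2.5). ∎

For corollary 3, the stated parameters give $100\beta m^{1/\kappa}=\Lambda e^\Lambda$, so $3l\eta\le6l\Lambda/\beta=\varepsilon/4$. They also give $\lambda\le1/8$, $5\lambda\sigma^2\le\varepsilon/4$ and $d=0$. Thus $L(K)\le\varepsilon/2+6n/(\alpha_wK)$. ∎

### A.4. Proof of theorem 4

Write $\alpha=\alpha_v$ and $\lambda=\beta\alpha$. In the one-step tasks below, each state has one good behaviour and $m-1$ identical bad ones, whose mean value is lower by $\Delta$.

We use Rubin's exponential embedding [18]. Let $v(i)$ be the value of a behaviour after it has been chosen $i$ times. Schedule its $j$th choice at time
$$
t(j)=\sum_{i=0}^{j-1}\mathcal E_i\,e^{-\beta v(i)},
$$
where the $\mathcal E_i$ are independent unit exponentials, and different behaviours have independent clocks and outcomes. Because exponential variables are memoryless, the order of choices follows (2.1).

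**Part (i).** Let the good behaviour yield $\pm1$ with equal probabilities, and the bad ones $-4\varepsilon$. The good value differs by a geometrically decreasing amount from a stationary ergodic moving average of its outcomes. By the ergodic theorem, $t(j)/j$ tends almost surely to
$$
\mu_{\rm good}=\prod_{i\ge0}\cosh\big(\lambda(1-\alpha)^i\big),\qquad \mu_{\rm bad}=e^{4\varepsilon\beta},
$$
respectively. Long-run choice frequencies are proportional to the reciprocals of these limits (cf. [14]).

If $L_\infty\le\varepsilon$, bad choices have frequency at most $1/4$, so $\mu_{\rm bad}\ge3(m-1)\mu_{\rm good}$. Use $\log\cosh x\ge0.4\min(x^2,x)$ for $x\ge0$, and $\sum_i(1-\alpha)^{2i}\ge1/(2\alpha)$, to obtain
$$
4\varepsilon\beta\ge\log(3(m-1))+\tfrac15\beta\min(\lambda,1).
$$
This implies (3.2). ∎

If (3.2) fails, this task has $K(\varepsilon)=\infty$. In the remaining parts we may therefore assume
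$$
\beta\ge1/(4\varepsilon),\qquad \alpha\le80\varepsilon^2. \tag{A 13}
$$

**Part (ii).** Take $n$ identical states, entered in rotation. Suppose that $\Pr(t_{\rm bad}(j)<t_{\rm good}(j'))\ge P$. In the first $j'+(m-1)j$ visits to a state, either there are more than $(m-1)j$ bad choices, or every bad behaviour that wins this race has been chosen at least $j$ times. Hence
$$
KL(K)\ge n\Delta P(m-1)j\qquad\text{for }K\ge n\big(j'+(m-1)j\big). \tag{A 14}
$$
In particular, if $\Delta,P\ge1/2$, $j'\le17j$ and $\varepsilon\le1/81$, then
$$
K(\varepsilon)\ge\lfloor nmj/(9\varepsilon)\rfloor. \tag{A 15}
$$
Put $\nu=\lambda(1-U)$ and $A=(24\cdot48\cdot300)^2$. We consider three cases, each with deterministic outcomes and with $\varepsilon$ sufficiently small.

*Case 1: $U\ge0$.* Let the good and bad outcomes be $-1/2$ and $-1$. Take $j=\lfloor1/(4\alpha)\rfloor$ and $j'=\lceil1/\alpha\rceil+j$. For $i<j$ and $i'\ge1/\alpha$,
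$$
v_{\rm bad}(i)\ge U-(U+1)/4\ge v_{\rm good}(i').
$$
Comparing two independent sums of $j$ exponentials gives $P=1/2$. Equations (A 13) and (A 15) prove the claim.

In the other cases $U<0$, and we let the good outcome be 1. Multiply all times by $e^{\beta U}$. The mean waiting times of the good behaviour become $e^{-z_i}$, where
$$
z_i=\beta(1-U)\big(1-(1-\alpha)^i\big),\qquad \tfrac12\min(\nu i,\beta)\le z_i\le\nu i.
$$

*Case 2: $U<0$ and $\nu\le A\varepsilon^2$.* Let the bad outcome be 0, and take $j'=\lfloor1/\nu\rfloor$ and $j=\lfloor j'/8\rfloor$. We have $Et_{\rm bad}(j)\le j$, while $t_{\rm good}(j')$ is at least $1/e$ times a sum of $j'$ unit exponentials. Markov's inequality gives
$$
\Pr\big(t_{\rm bad}(j)\ge t_{\rm good}(j')\big)\le\frac{ej}{j'-1}\le\frac12 .
$$
Again (A 15) proves the claim.

*Case 3: $U<0$ and $\nu>A\varepsilon^2$.* Let the bad outcome be $1-\Delta$, with $\Delta=300\varepsilon$, and take $j=j'=\lceil\varepsilon^{-3}\rceil$. The bad mean waiting times are $e^{-(1-\delta)z_i}$, with $\delta=\Delta/(1-U)\le\Delta\le1/2$.

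Put $Q=t_{\rm good}(j)-t_{\rm bad}(j)$. Since $z_0=0$ and $e^{-(1-\delta)z}-e^{-z}\le2\Delta e^{-z/4}$,
$$
|EQ|\le16\Delta/\nu+2\Delta je^{-\beta/8},\qquad
\operatorname{Var}Q\ge\sum_{i<j}e^{-2\nu i}\ge\max\Big(1,\frac1{9\nu}\Big).
$$
By (A 13) and the choice of $A$, it follows that $|EQ|\le\sqrt{\operatorname{Var}Q}/12$.

Let $\bar Q$ be $Q$ standardized to mean 0 and variance 1. Exponential variables have kurtosis 9, so $E\bar Q^4\le9$. Hölder's inequality gives $E|\bar Q|\ge1/3$, and then
$$
\tfrac16\le E\bar Q_+\le\tfrac1{12}+\Pr(\bar Q>\tfrac1{12})^{1/2}.
$$
Thus we can take $P=1/144$. Equation (A 14) gives $L(nmj)\ge\Delta/288>\varepsilon$. ∎

**Part (iii).** Every attempt starts in a state where one behaviour, *go*, leads to a state $S$ with $u_S=0$. The other behaviours end the attempt with value $7\delta/8$. In $S$, one good behaviour ends the attempt with value $\delta$, and the other $m-1$ end it with value 0.

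Put $r=\min(\rho,1)$, and choose $a\in(0,1)$ with $amr>1$. Let $\mu=\delta^a$ and $N=\lfloor(m/\alpha)\log(1/\mu)\rfloor$. We first fix $\delta$ small in terms of $m$ and $\rho$, and then take $\varepsilon$ small.

Call a choice in $S$ *poor* if $v<M-\delta$. Its conditional probability is at most $me^{-\beta\delta}$. By Markov's inequality and (A 13), with probability at least $1/2$ there are at most $\delta/\alpha$ poor choices in the first $N$ visits to $S$. We work on this event.

The behaviour values in $S$ decrease, by at most $\alpha\le\delta$ per choice. Considering the last choice of each behaviour that was not poor, or its initial value, shows that all stay within $3\delta$ of $M$.

Let $n_B(i)$ count the choices of $B$ in the first $i\le N$ visits. Since $0\le v_{S\to B}-(1-\alpha)^{n_B(i)}\le\delta$, the numbers $(1-\alpha)^{n_B(i)}$ differ by at most $4\delta$. The largest is at least $(1-\alpha)^{N/m}\ge\mu/2$. Taking logarithms gives
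$$
|n_B(i)-i/m|\le\frac{16\delta}{\mu\alpha}. \tag{A 16}
$$
Summation by parts in the moving average that defines $w_S$ shows that, after $i\le N$ visits,
$$
w_S\le(1-\alpha_w)^i+\delta\Big(\frac1m+\frac{32\rho\delta}{\mu}\Big).
$$
After $N$ choices, the value of *go* is therefore at most
$$
(1+\alpha N)e^{-r\alpha(N-1)}+\delta\Big(\frac12+\frac{32\rho\delta}{\mu}\Big)\le\frac{3\delta}4 .
$$
The last inequality holds for small $\delta$, because $\delta/\mu\to0$ and the first term is at most $2(1+m\log(1/\mu))\delta^{amr}=o(\delta)$.

The alternatives to *go* always have values of at least $7\delta/8$. Until it is next chosen, *go* thus has probability at most $e^{-\beta\delta/8}$ per attempt. Put $K=\max(N,\lfloor e^{\beta\delta/8}/2\rfloor)$. With overall probability at least $1/4$, (A 16) holds and $S$ is entered at most $N$ times in $K$ attempts.

The good behaviour is then chosen at most $3N/4\le3K/4$ times. Every other attempt loses at least $\delta/8$, and no attempt yields more than $\delta$. Hence $L(K)\ge\delta/128>\varepsilon$. By (A 13), $K\ge\lfloor e^{\delta/(32\varepsilon)}/2\rfloor$, which proves the claim. ∎
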